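# ASYMPTOTIC OPTIMALITY OF LEAST SQUARES MODEL AVERAGING WITH UNRESTRICTED WEIGHTS

Claude

*Autonomous unpublished manuscript*

Zhang (2021) proved that Mallows model averaging is asymptotically optimal over the unit simplex when the errors have four moments and the squared number of candidate models, $M_n^2$, is negligible relative to the minimum risk. We ask what becomes of this condition when the weights may be negative and unbounded. The models are arbitrary, and the errors are independent with a common known variance and bounded fourth moments. The usual Mallows criterion can then fail with three models. Replacing the model dimensions by suitably tuned nonrandom numbers restores asymptotic optimality when $M_n^2$ is negligible relative to the minimum loss. In the worst case, no nonrandom replacement improves on the order $M_n^2$, even for normal errors. A criterion that is not of Mallows type has excess loss $O_p(M_n\log^4 n)$ for $M_n\le n$, which is optimal up to the logarithmic factor.

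## 1. INTRODUCTION

A model averaging estimator is called asymptotically optimal if its loss, divided by the smallest loss available in the weight set, tends to one. Hansen (2007) proved this property for Mallows model averaging (MMA) with nested models and a grid of weights. Wan, Zhang, and Zou (2010) treated non-nested models and the simplex

$$\mathcal W=\Big\{w\in[0,1]^{M_n}:\sum_{m=1}^{M_n}w_m=1\Big\}.$$

Zhang (2021) showed that two assumptions suffice: bounded fourth moments, and $M_n^2/\xi_n\to0$, where $\xi_n$ is the minimum risk over $\mathcal W$.

The main step of Zhang's proof enlarges a supremum over $\mathcal W$ to a supremum over $\mathbb R^{M_n}$, although other steps use the simplex. This suggests a question. Can a condition on $M_n^2$ deliver optimality over all of $\mathbb R^{M_n}$, and is the square then needed? Unrestricted weights go back to Granger and Ramanathan (1984). Zou, Vasnev, Wang, and Zhang (2025) compare weight constraints and give closed forms for the unrestricted Mallows weights.

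We answer the question for arbitrary models and independent errors with a common known variance and bounded fourth moments. The answer has three parts.

1. The Mallows criterion fails, but it is repaired by lowering the model dimensions in its penalty. The repaired criterion is still quadratic. With suitable tuning, it is asymptotically optimal when $M_n^2$ is negligible relative to the minimum loss.
2. In the worst case, the square cannot be improved by any nonrandom penalty that is linear in the weights.
3. Outside this class of criteria, $M_n^2$ can be replaced by $M_n$ times a power of $\log n$.

When the candidate fits are nonrandom, matching their best linear combination costs order $M_n$ (Nemirovski, 2000; Tsybakov, 2003). For fits computed from the same data, Bellec (2018) obtained oracle inequalities for selection and convex combination under normal or sub-Gaussian errors. Peng (2025) gave finite-sample bounds for MMA on $\mathcal W$ under four moments. Peng (2026) studied minimax rates for aggregating affine estimators and used them to justify MMA. We claim no improvement on these papers for the simplex. To our knowledge, ours are the first guarantees that cover unrestricted weights and every collection of least squares fits under moment conditions alone.

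Section 2 sets up the problem and shows how MMA fails. Section 3 treats criteria of Mallows type, and Section 4 treats the other criterion. Section 5 concludes. Proofs are in the Appendix.

## 2. MODELS AND WEIGHT SETS

We observe $y=\mu+e\in\mathbb R^n$. The mean $\mu$ and the regressors are nonstochastic, and $\mu$ is unrestricted. Model $m$ has $k_m$ linearly independent regressors and projection matrix $P_{(m)}$. For $w\in\mathbb R^{M_n}$, put

$$P(w)=\sum_{m=1}^{M_n}w_mP_{(m)},\qquad \widehat\mu(w)=P(w)y,\qquad L_n(w)=\|\widehat\mu(w)-\mu\|^2,$$

and $R_n(w)=\mathbb EL_n(w)$.

A *weight set* $\mathcal V$ is any nonempty finite union of closed polyhedra in $\mathbb R^{M_n}$. Examples are $\mathbb R^{M_n}$, the hyperplane $\sum_mw_m=1$, the cube of Ando and Li (2014), $\mathcal W$, and Hansen's grid. The benchmark is the minimum loss

$$\ell_n=\min_{w\in\mathcal V}L_n(w).$$

We say that $\widehat w\in\mathcal V$ has *accuracy* $\Delta$ if

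$$L_n^{1/2}(\widehat w)\le\ell_n^{1/2}+2\Delta,\quad\text{and also } L_n(\widehat w)\le\ell_n+\Delta^2\text{ when $\mathcal V$ is affine.}\tag{1}$$

Let $\sigma^2$ be the error variance. A criterion is of *Mallows type* if it has the form

$$\mathcal C_n(w;d)=\|y-P(w)y\|^2+2\sigma^2w^{\mathrm T}d\tag{2}$$

for a nonrandom vector $d$. MMA uses $d_m=k_m$.

**Example 1.** Let $e\sim N(0,I_n)$, and let $v_1,\dots,v_4$ be orthonormal. Take the three models

$$\{v_1\},\qquad\{v_1+v_2\},\qquad\{v_1,\ (1-n^{-2})^{1/2}v_2+n^{-1}v_3\},$$

with $\mu=n^{1/2}v_3+n^{1/4}v_4$ and $\mathcal V=\mathbb R^3$. Appendix A.3 shows that

$$\ell_n=n^{1/2}\ \text{almost surely},\qquad \inf_wR_n(w)\ge\{1-o(1)\}n,$$

and that the loss of MMA is of exact order $n^2$ in probability.

Thus MMA can fail with three models. The example also shows that the minimum loss can be of smaller order than the minimum risk. The usual method of proof, which shows that $L_n(w)/R_n(w)\to1$ uniformly, is therefore unavailable.

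## 3. CRITERIA OF MALLOWS TYPE

For a symmetric $n\times n$ matrix $T$, let $\Psi(T)=\{\mathrm{tr}(P_{(m)}TP_{(l)})\}_{M_n\times M_n}$. Fix $\kappa=\kappa_n>0$. For $\varepsilon>0$, let $T_\varepsilon$ minimize

$$\kappa\log\det\{\Psi(T)+\varepsilon I\}+\mathrm{tr}(T)-\log\det T\tag{3}$$

over positive definite $T$. Let $T_0$ be any limit point of $T_\varepsilon$ as $\varepsilon\downarrow0$. Lemma A.2 shows that these matrices exist. Define the *deflated dimensions*

$$\widetilde k_m=\mathrm{tr}(T_0P_{(m)}).\tag{4}$$

They depend only on the regressors and $\kappa$, and $0\le\widetilde k_m\le k_m$. With a single model, $\widetilde k_1=\max(k_1-\kappa,0)$. Limits below are taken as $n\to\infty$, with $\sigma^2$ and $\upsilon$ fixed.

**Assumption 1.** The $e_i$ are independent, with $\mathbb Ee_i=0$, $\mathbb Ee_i^2=\sigma^2>0$, and $\mathbb Ee_i^4\le\upsilon\sigma^4$.

**Assumption 2.** $M_n/\kappa_n\to0$, and $\kappa_nM_n/\ell_n\to0$ in probability.

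**THEOREM 1.** *Let Assumption 1 hold, and let $0<\delta<1$. With probability at least $1-\delta-32\upsilon M_n/\kappa$, the criterion $\mathcal C_n(w;\widetilde k)$ has a minimizer over each weight set, and every minimizer $\widehat w$ has accuracy $\Delta$, where*

$$\Delta^2=3\sigma^2\kappa M_n/\delta.$$

*If Assumption 2 also holds, then $L_n(\widehat w)/\ell_n\to1$ in probability.*

The proof is in Appendix A.2. At any fixed confidence level, we can take $\kappa$ proportional to $M_n$ and obtain $\Delta^2$ of order $M_n^2$. The next result, proved in Appendix A.3, shows that no other choice of $d$ achieves a smaller order for all designs and means.

**THEOREM 2.** *Let $K\ge2$ be an integer, $n>K^2+K$, $e\sim N(0,\sigma^2I_n)$, $M_n=2K+1$, and $\mathcal V=\mathbb R^{M_n}$. There are $M_n$ candidate models with the following property. For every $d\in\mathbb R^{M_n}$ and $b>0$, there is a mean $\mu$ such that $\ell_n\ge b$ and, with probability at least $1/2$, either $\mathcal C_n(w;d)$ has no minimizer or every minimizer satisfies*

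$$\frac{L_n(\widehat w)}{\ell_n}\ge1+\frac{\sigma^2K^2}{4b}.$$

### 3.1. Discussion of Assumptions 1 and 2

Assumption 1 is the moment condition of Zhang (2021) in the homoscedastic case. The errors may be discrete, skewed, and differently distributed.

A sequence $\kappa_n$ satisfying Assumption 2 exists if and only if

$$M_n^2/\ell_n\to0\quad\text{in probability.}\tag{5}$$

Choosing it requires a lower bound on $\ell_n$. If $\Pr(\ell_n\ge b_n)\to1$ and $M_n^2/b_n\to0$, then $\kappa_n=b_n^{1/2}$ works. On $\mathcal W$, Zhang's proof gives $\ell_n/\xi_n\to1$ in probability, so his assumptions imply (5). For unrestricted weights, Theorem 2 shows that $M_n^2/b_n\to0$ cannot be weakened for criteria of Mallows type. This is a worst-case statement over designs and means, and the mean in the proof may be large.

As in Zhang's Theorem 1, $\sigma^2$ is treated as known. Appendix A.2 shows that the asymptotic conclusion of our Theorem 1 also holds with a root-$n$ consistent estimator of $\sigma^2$.

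## 4. A CRITERION WITH NEARLY LINEAR COST

The unrestricted Mallows weights solve

$$\sigma^{-2}\{y-P(w)y\}^{\mathrm T}P(u)y=\mathrm{tr}\{P(u)\}\quad\text{for all }u\in\mathbb R^{M_n}.$$

These equations are unreliable when $P(u)$ has large eigenvalues but $P(u)y$ happens to be small. We therefore damp the large eigenvalues, separately for each $u$. For a symmetric matrix $B$, let $\psi(B)=B(I+B^2)^{-1}$. Given $\tau=\tau_n>0$, define

$$\mathcal D_n(w)=\sup_{u:\ \|P(u)y\|^2\le\sigma^2\tau}\Big|\sigma^{-2}\{y-P(w)y\}^{\mathrm T}P(u)y-\mathrm{tr}\,\psi\{P(u)\}\Big|.\tag{6}$$

This is a finite, convex, and coercive function of $\widehat\mu(w)$, so it has a minimizer $\bar w$ over $\mathbb R^{M_n}$. For a weight set $\mathcal V$, let $\check w$ minimize $\|\widehat\mu(w)-\widehat\mu(\bar w)\|$ over $\mathcal V$.

**Assumption 3.** $\tau_n(\log\tau_n)^3/\ell_n\to0$ in probability.

**THEOREM 3.** *Let Assumption 1 hold, and let $n\ge3$ and $0<\delta<1$. There are constants $C_0$ and $C_1$, depending only on $\upsilon$, such that the following holds for $\tau\ge C_0M_n\log n$. With probability at least $1-\delta-2/n$, for every weight set, $\check w$ has accuracy $\Delta$, where*

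$$\Delta^2=C_1\sigma^2\delta^{-2}\tau(\log\tau)^3.$$

*If Assumption 3 also holds, then $L_n(\check w)/\ell_n\to1$ in probability.*

The proof is in Appendix A.4.

### 4.1. Discussion of Assumption 3

Suppose that $M_n\le n$ and $\tau_n=C_0M_n\log n$. Then Assumption 3 holds whenever $M_n\log^4n/\ell_n\to0$ in probability. For affine weight sets, Theorem 3 gives, without Assumption 3,

$$L_n(\check w)=\ell_n+O_p(M_n\log^4n).$$

The classical lower bound for linear aggregation shows that at most the logarithmic factor can be removed. Take normal errors, nested models with $k_m=m$, and $\mathcal V=\mathbb R^{M_n}$. The fits then span the largest model almost surely. Give the $M_n$ orthonormal coordinates of $\mu$ in that model independent $N(0,\sigma^2)$ priors. By Anderson's inequality, the excess loss of any weight rule is stochastically at least $\sigma^2\chi^2_{M_n}/2$.

Table 1 summarizes the comparison.

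**TABLE 1.** Conditions for asymptotic optimality under homoscedasticity

| | Zhang (2021) | Theorem 1 | Theorem 3 ($M_n\le n$) |
|---|---|---|---|
| Models | Arbitrary | Arbitrary | Arbitrary |
| Moments | Four | Four | Four |
| Weights | $\mathcal W$ | Any weight set | Any weight set |
| Criterion | Mallows | Mallows type | (6) |
| Tuning | None | $\kappa_n$ | $\tau_n$ |
| Must vanish | $M_n^2/\xi_n$ | $M_n^2/\ell_n$ | $M_n\log^4n/\ell_n$ |

## 5. CONCLUSIONS

With independent homoscedastic errors and four moments, asymptotic optimality does not require the simplex, provided that the criterion is changed. For unrestricted weights, $M_n^2$ is the exact worst-case order of the excess loss of the best criterion of Mallows type. Criterion (6) reduces this to $M_n$ up to logarithmic factors.

We do not know whether those factors are needed under four moments. The supremum in (6) is not a concave maximization, and we have no efficient algorithm for it. Unknown heteroscedasticity is not covered.

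## APPENDIXES

### A.1. NOTATION AND PRELIMINARY RESULTS

By rescaling, we take $\sigma=1$. We write $M=M_n$ and note that $\upsilon\ge1$. The letter $C$ denotes constants depending only on $\upsilon$, and $\|\cdot\|_F$ is the Frobenius norm. Let $\mathcal F=\{P(w)y:w\in\mathbb R^M\}$, and let $\Pi$ be the projection onto this random subspace.

**LEMMA A.1.** *Let $f\in\mathcal F$ and $\|f-\Pi\mu\|\le\Delta$. Over any weight set, $\|\widehat\mu(w)-f\|$ has a minimizer, and every minimizer $\widehat w$ has accuracy $\Delta$.*

**Proof.** Linear images of polyhedra are closed, so minimizers exist. We have

$$L_n(w)=\|(I-\Pi)\mu\|^2+\|\widehat\mu(w)-\Pi\mu\|^2.$$

For all $w\in\mathcal V$, the triangle inequality gives $\|\widehat\mu(\widehat w)-\Pi\mu\|\le\|\widehat\mu(w)-\Pi\mu\|+2\Delta$. The first part of (1) follows. If $\mathcal V$ is affine, then $\widehat\mu(\widehat w)$ and the loss-minimizing fit are the projections of $f$ and $\Pi\mu$ onto the same affine set. They are at most $\Delta$ apart, and Pythagoras' theorem gives the second part. □

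The next lemma is a regularized analogue of the determinant argument of Lewis (1978).

**LEMMA A.2.** *The matrix $T_0$ exists, $0\preceq T_0\preceq I$, and $\mathrm{tr}(I-T_0)\le\kappa M$. Moreover, if the matrices $D_a=T_0^{1/2}P(u_a)$, $a=1,\dots,N$, satisfy $\{\mathrm{tr}(D_a^{\mathrm T}D_b)\}_{N\times N}\preceq I$, then*

$$\sum_aD_aD_a^{\mathrm T}\preceq\kappa^{-1}I.\tag{A.1}$$

**Proof.** The first term of (3) is at least $\kappa M\log\varepsilon$. The rest tends to infinity when an eigenvalue of $T$ tends to zero or infinity. Hence $T_\varepsilon$ exists. Put $\Psi_\varepsilon=\Psi(T_\varepsilon)+\varepsilon I$. The first-order condition is

$$T_\varepsilon^{-1}=I+\kappa\Sigma_\varepsilon,\qquad\Sigma_\varepsilon=\sum_{m,l}(\Psi_\varepsilon^{-1})_{ml}P_{(m)}P_{(l)}.$$

The linear map $O\mapsto\sum_{m,l}O_{ml}P_{(m)}P_{(l)}$ sends $uu^{\mathrm T}$ to $P^2(u)$, so it preserves the semidefinite order. Thus $\Sigma_\varepsilon\succeq0$ and $T_\varepsilon\preceq I$. In addition,

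$$I-T_\varepsilon=\kappa T_\varepsilon^{1/2}\Sigma_\varepsilon T_\varepsilon^{1/2},\qquad\mathrm{tr}(I-T_\varepsilon)=\kappa\,\mathrm{tr}\{\Psi_\varepsilon^{-1}\Psi(T_\varepsilon)\}\le\kappa M.$$

The first assertions follow by compactness.

Let $U=(u_1,\dots,u_N)$. Along a sequence with $T_\varepsilon\to T_0$, we have $U^{\mathrm T}\Psi_\varepsilon U\preceq\{1+o(1)\}I$, or equivalently $UU^{\mathrm T}\preceq\{1+o(1)\}\Psi_\varepsilon^{-1}$. Therefore $\sum_aP^2(u_a)\preceq\{1+o(1)\}\Sigma_\varepsilon$. Multiply on the left and right by $T_\varepsilon^{1/2}$ and take the limit. □

The remaining lemmas are used only for Theorem 3. The first applies the Cauchy–Schwarz step of Zhang (2021) to products of coordinates. The use of tensor powers to bound a supremum follows Barvinok (2003). Write $(ze^2)_{[q]}$ for the $q$th largest of the numbers $|z_i|e_i^2$, and set it to zero for $q>n$.

**LEMMA A.3.** *Let Assumption 1 hold, and let $s\ge2$. Let $\mathcal Z$ be the set of values of norm at most one of a fixed bilinear map $\mathbb R^s\times\mathbb R^s\to\mathbb R^n$. Put*

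$$\Lambda=\sup_{z\in\mathcal Z}\max_{q\ge1}\frac{q^{3/2}}{s+q}(ze^2)_{[q]},\qquad Z=\sup_{z\in\mathcal Z}|e^{\mathrm T}z|.$$

*Then $\mathbb E\Lambda^{3/2}\le C$ and $\mathbb EZ^2\le Cs\log^{3/2}s$.*

**Proof.** For a vector $z$, let $z^{(q)}$ have coordinates $\prod_{i\in S}z_i$, indexed by the sets $S\subseteq\{1,\dots,n\}$ of size $q$. For $z\in\mathcal Z$, we have $\|z^{(q)}\|^2\le1/q!$. Each coordinate is homogeneous of degree $q$ in each argument of the bilinear map. These vectors therefore lie in a fixed subspace of dimension at most $\binom{s+q-1}{q}^2$. Let $H_q$ be the projection onto it.

The Cauchy–Schwarz inequality gives $\prod_{i\in S}z_i^2\le(H_q)_{SS}/q!$. Hence

$$\mathbb E\sup_{z\in\mathcal Z}(ze^2)_{[q]}^{2q}\le\frac1{q!}\sum_S(H_q)_{SS}\,\mathbb E\prod_{i\in S}e_i^4\le\frac{\upsilon^q}{q!}\binom{s+q-1}{q}^2\le\Big\{\frac{21\upsilon(s+q)^2}{q^3}\Big\}^q.$$

Thus $\Pr(\Lambda>t)\le\sum_{q\ge1}(21\upsilon/t^2)^q\le42\upsilon/t^2$ for $t^2\ge42\upsilon$. This proves the first bound.

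For the second, put $X_i=s^{1/2}z_ie_i$. For $z\in\mathcal Z$ and complex $t$ with $|t|^2\le2$, expanding the product gives

$$\Big|\prod_i(1+tX_i)\Big|\le1+\sum_{q=1}^n\frac{(2s)^{q/2}}{\sqrt{q!}}\|H_qe^{(q)}\|\equiv\exp(Y).\tag{A.2}$$

The variable $Y\ge0$ does not depend on $z$. The coordinates of $e^{(q)}$ are orthonormal in $L^2$, so $\mathbb E\|H_qe^{(q)}\|\le\{\mathrm{tr}(H_q)\}^{1/2}\le2^{s+q}$. By the Cauchy–Schwarz inequality,

$$\mathbb E\exp(Y)\le2^s\sum_{q\ge0}\frac{(8s)^{q/2}}{\sqrt{q!}}\le2^{s+1/2}\exp(8s)\le\exp(10s).$$

Taking $t=\sqrt{-1}$ in (A.2) gives $\sum_i\log(1+X_i^2)\le2Y$, and hence $\sum_i\min(X_i^2,1)\le3Y$. Taking $t=\pm1+\sqrt{-1}$ gives $\sum_i\log(1\pm2X_i+2X_i^2)\le2Y$. Since $1+2x+2x^2\ge1/2$, Taylor's formula yields

$$\log(1+2x+2x^2)\ge2x1\{|x|\le1\}-C\min(x^2,1)\quad\text{for all real }x.$$

It follows that $|\sum_iX_i1\{|X_i|\le1\}|\le CY$.

The set $S=\{i:|X_i|>1\}$ has at most $3Y$ elements. By Hölder's inequality and the definition of $\Lambda$,

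$$\sum_{i\in S}|z_ie_i|\le\|z\|^{1/2}\Big\{\sum_{i\in S}(|z_i|e_i^2)^{2/3}\Big\}^{3/4}\le\{\Lambda(s+3Y)\}^{1/2}\Big(\sum_{1\le q\le3Y}q^{-1}\Big)^{3/4}.$$

Therefore

$$Z^2\le CY^2/s+C\Lambda(s+3Y)\log^{3/2}(s+3Y).$$

Take expectations, using $\Pr(Y>10s+t)\le\exp(-t)$ and Hölder's inequality with exponents $3/2$ and $3$. □

For symmetric $B$, let $Q_B=B^2(I+B^2)^{-1}$ and $|v|_B=(v^{\mathrm T}Q_Bv)^{1/2}$. We abbreviate $\psi(B)$ and $Q_B$ to $\psi$ and $Q$. Diagonalizing $B$ shows that

$$\psi=B(I-Q),\quad B\psi=Q,\quad\psi^2+Q^2=Q,\quad\|Qv\|\le|v|_B\le\|Bv\|.\tag{A.3}$$

The next lemma uses the Gaussian sketching argument of Halko, Martinsson, and Tropp (2011).

**LEMMA A.4.** *Let $r$ be a positive integer, and let $G$ be an $n\times(4r+2)$ matrix of independent standard normal variables. Fix $a\in\mathbb R^n$ and a symmetric $B$ with $\mathrm{tr}(Q_B)\le r$. There is a vector $x=x(G)$ such that $\zeta=BGx-Ba$ is symmetrically distributed and $\mathbb E\|\zeta\|^2\le\|a\|^2$.*

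**Proof.** We may assume that $a\ne0$. At most $2r$ eigenvalues of $B$ exceed one in absolute value, and the squares of the others sum to at most $2r$. Let the columns of $U$ be an orthonormal basis for the span of $a$ and the eigenvectors of the first kind. Then $U$ has $j\le2r+1$ columns, and $\|B(I-UU^{\mathrm T})\|_F^2\le2r$.

Put $G_1=U^{\mathrm T}G$ and $x=G_1^{\mathrm T}(G_1G_1^{\mathrm T})^{-1}U^{\mathrm T}a$. Then $\zeta=B(I-UU^{\mathrm T})Gx$, and $(I-UU^{\mathrm T})G$ is independent of $x$. Thus $\zeta$ is symmetric. The formula for the mean of an inverse Wishart matrix gives

$$\mathbb E\|\zeta\|^2\le2r\,\mathbb E\|x\|^2=\frac{2r\|a\|^2}{4r+1-j}\le\|a\|^2.\qquad\square$$

Let $A_B$ be the $2n\times n$ matrix obtained by stacking $\psi(B)$ and $Q_B$. By (A.3), $\|A_Bv\|=|v|_B\le\|v\|$.

**LEMMA A.5.** *For $n\ge3$, the set $\{P(u):u\in\mathbb R^M\}$ has a nonrandom partition into at most $n^{CM}$ cells with the following property. If $B$ and $B'$ share a cell, the entries of $A_B$ and $A_{B'}$ differ by at most $n^{-3}$. So do the entries of $A_B\mu$ and $A_{B'}\mu$, provided that both vectors have norm at most $2n$.*

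**Proof.** Any $N$ polynomials of degree at most $D$ in $M$ real variables realize at most $(22DN)^M$ sign vectors in $\{-1,0,1\}^N$ (Warren, 1968; Pollack and Roy, 1993). Each entry in question is a ratio of polynomials in $u$ of degree at most $2n$, with positive denominator $\det\{I+P^2(u)\}$. Compare each entry with every multiple of $n^{-3}$ in $[-2n,2n]$, and partition according to the resulting signs. □

### A.2. PROOF OF THEOREM 1

We may assume that $\kappa\ge32\upsilon M$, since otherwise the probability bound is vacuous. Assumption 1 implies, for any matrix $O$ and vector $v$,

$$\mathrm{var}(e^{\mathrm T}Oe+v^{\mathrm T}e)\le4\upsilon\|O\|_F^2+2\|v\|^2.\tag{A.4}$$

Give the space $\{T_0^{1/2}P(u):u\in\mathbb R^M\}$ the inner product

$$\langle D,D'\rangle=\mathbb E(y^{\mathrm T}D^{\mathrm T}D'y)=\mathrm{tr}(D^{\mathrm T}D')+\mu^{\mathrm T}D^{\mathrm T}D'\mu.$$

Let $D_1,\dots,D_N$, $N\le M$, be an orthonormal basis. It satisfies the hypothesis of (A.1). The matrix $\Gamma=(y^{\mathrm T}D_a^{\mathrm T}D_by)_{N\times N}$ has mean $I$. By (A.4) and then (A.1),

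$$\mathbb E\|\Gamma-I\|_F^2\le8\upsilon\sum_{a,b}\big(\|D_a^{\mathrm T}D_b\|_F^2+\|D_a^{\mathrm T}D_b\mu\|^2\big)\le\frac{8\upsilon}{\kappa}\sum_b\langle D_b,D_b\rangle\le\frac{8\upsilon M}{\kappa}.$$

Hence $\Gamma\succeq I/2$ with probability at least $1-32\upsilon M/\kappa$.

Let $\rho_a=e^{\mathrm T}T_0^{1/2}D_ay-\mathrm{tr}(T_0^{1/2}D_a)$ and $\Delta_0=\|(I-T_0)e\|+\sqrt2\|\rho\|$. By (A.4), $\mathbb E\|\rho\|^2\le4\upsilon M$. Together with Lemma A.2, this gives

$$\mathbb E\Delta_0^2\le2\kappa M+16\upsilon M\le3\kappa M.\tag{A.5}$$

Suppose that $\Gamma\succeq I/2$. For any $u$, write $T_0^{1/2}P(u)=\sum_a\theta_aD_a$. Then $\|P(u)y\|^2\ge\theta^{\mathrm T}\Gamma\theta\ge\|\theta\|^2/2$, so

$$|e^{\mathrm T}P(u)y-u^{\mathrm T}\widetilde k|=|e^{\mathrm T}(I-T_0)P(u)y+\theta^{\mathrm T}\rho|\le\Delta_0\|P(u)y\|.\tag{A.6}$$

In particular, $u^{\mathrm T}\widetilde k=0$ whenever $P(u)y=0$. There is thus a vector $g\in\mathcal F$ with $u^{\mathrm T}\widetilde k=g^{\mathrm T}P(u)y$ for all $u$, and (A.6) says that $\|g-\Pi e\|\le\Delta_0$.

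Up to a term free of $w$, the criterion equals $\|\widehat\mu(w)-f\|^2$ with $f=\Pi y-g$. Since $f-\Pi\mu=\Pi e-g$, Lemma A.1, (A.5), and Markov's inequality prove the finite-sample statement. Under Assumption 2, $\Pr(\Gamma\succeq I/2)\to1$ and $\Delta_0^2/\ell_n\to0$ in probability. This proves the limit. □

If $\widehat\sigma^2$ replaces $\sigma^2=1$ in the criterion, then $g$ becomes $\widehat\sigma^2g$. This adds at most $|\widehat\sigma^2-1|(\|e\|+\Delta_0)$ to $\Delta_0$. For a root-$n$ consistent estimator, the addition is $O_p(1)+o_p(\Delta_0)$, so the limit is unchanged.

### A.3. PROOFS OF EXAMPLE 1 AND THEOREM 2

**Proof of Example 1.** Put $c=(1-n^{-2})^{1/2}$ and $z_j=v_j^{\mathrm T}y$. Almost surely, $\mathcal F=\mathrm{span}(v_1,v_2,v_3)$, so $\ell_n=n^{1/2}$. For the risk, retain the bias along $v_3$ and the $(2,2)$, $(1,2)$, and $(2,1)$ entries of $P(w)$ in this basis:

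$$R_n(w)\ge n(1-w_3/n^2)^2+(w_2/2+c^2w_3)^2+w_2^2/2\ge n(1-w_3/n^2)^2+\tfrac23c^4w_3^2.$$

The cases $|w_3|\le n$ and $|w_3|>n$ give the stated bound.

The MMA fit is $\Pi y-g$, where $g=\sum_{j\le3}g_jv_j$ solves $g^{\mathrm T}P_{(m)}y=k_m$ for $m=1,2,3$. These equations give

$$g_1=\frac1{z_1},\qquad g_1+g_2=\frac2{z_1+z_2},\qquad cg_2+\frac{g_3}n=\frac1{cz_2+z_3/n}.$$

Thus $g_3/n$ converges in distribution to $(z_1^2+z_2^2)/\{z_1z_2(z_1+z_2)\}$, where $z_1$ and $z_2$ are independent standard normal. This limit is almost surely finite and nonzero. The loss $\ell_n+\|\Pi e-g\|^2$ therefore has exact order $n^2$. □

**Proof of Theorem 2.** Take orthonormal vectors $v_0$, $a_j$, and $v_{jl}$, for $1\le j,l\le K$. The models are:

- a base model $\{a_1,\dots,a_K\}$, with projection $P_0$;
- $K$ row models $\{v_{jl}:l\le K\}$, with projections $P_j^{\mathrm r}$;
- $K$ column models $\{a_j+v_{jl}:j\le K\}$, with projections $P_l^{\mathrm c}$.

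A minimizer $\widehat w$ satisfies $\{y-\widehat\mu(\widehat w)\}^{\mathrm T}P(u)y=u^{\mathrm T}d$ for every $u$. Also $L_n(\widehat w)-\ell_n=\|\widehat\mu(\widehat w)-\Pi\mu\|^2$. Consequently,

$$\{L_n(\widehat w)-\ell_n\}^{1/2}\,\|P(u)y\|\ge|e^{\mathrm T}P(u)y-u^{\mathrm T}d|\quad\text{for every }u.\tag{A.7}$$

Suppose first that $d$ vanishes on all row models. Take $\mu=b^{1/2}v_0$, so that $\ell_n=b$, and take $P(u)=\sum_jP_j^{\mathrm r}$. By (A.7), the excess loss is at least $\sum_{j,l}(v_{jl}^{\mathrm T}e)^2\sim\chi^2_{K^2}$. Since $K^2\ge4$, Cantelli's inequality shows that this is at least $K^2/4$ with probability at least $1/2$.

Otherwise, some row model $j$ has a penalty $d_j^{\mathrm r}\ne0$. Take $\mu=b^{1/2}v_0+\beta a_j$. Then $b\le\ell_n\le b+\|P_0e\|^2$ for every $\beta$. Choose $u$ so that

$$P(u)=P_j^{\mathrm r}-\beta^{-1}\sum_l(v_{jl}^{\mathrm T}e)(2P_l^{\mathrm c}-P_0).$$

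Because $(2P_l^{\mathrm c}-P_0)\mu=\beta v_{jl}$, we have

$$P(u)y=-\beta^{-1}\sum_l(v_{jl}^{\mathrm T}e)(2P_l^{\mathrm c}-P_0)e.$$

For each fixed $e$, as $\beta\to\infty$, we get $P(u)y\to0$ and $u^{\mathrm T}d\to d_j^{\mathrm r}\ne0$. By (A.7), the excess loss of any minimizer tends to infinity, while $\ell_n$ stays bounded. The event in the theorem therefore has probability tending to one. A sufficiently large $\beta$ completes the proof. □

### A.4. PROOF OF THEOREM 3

Let $r=\lceil400\tau\rceil$, $\omega=r\log^{3/2}r$, and

$$\mathcal B=\{B=P(u):u\in\mathbb R^M,\ \mathrm{tr}(Q_B)\le r\}.$$

We take $C_0\ge3$, so that $r\ge900$ and $r\ge M\log n$. We shall verify three statements. First, for $C_0$ large enough, with probability at least $1-2/n$,

$$\|P(u)y\|^2\le\tau\ \text{ implies }\ P(u)\in\mathcal B,\quad\text{for all }u.\tag{A.8}$$

Second, for each nonrandom $v$, there is a variable $Z_v=Z_v(e)$ with $\mathbb EZ_v^2\le C\omega$ such that

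$$|e|_B\le Z_v\quad\text{and}\quad|e^{\mathrm T}\psi(B)v|\le Z_v|v|_B,\quad\text{for all }B\in\mathcal B.\tag{A.9}$$

Third,

$$\mathbb EW\le C\omega,\qquad\text{where }W=\sup_{B\in\mathcal B}|e^{\mathrm T}\psi(B)e-\mathrm{tr}\,\psi(B)|.\tag{A.10}$$

These statements imply the theorem. By (A.3),

$$e^{\mathrm T}By-\mathrm{tr}\,\psi=(Qe)^{\mathrm T}By+e^{\mathrm T}\psi\mu+(e^{\mathrm T}\psi e-\mathrm{tr}\,\psi),$$

and $|\mu|_B\le\|By\|+|e|_B$. Choose $w^*$ with $\widehat\mu(w^*)=\Pi\mu$, so that $\{y-\widehat\mu(w^*)\}^{\mathrm T}P(u)y=e^{\mathrm T}P(u)y$. On the event (A.8),

$$\mathcal D_n(w^*)\le2\tau^{1/2}Z_\mu+Z_\mu^2+W.$$

The right side has expectation at most $C\omega$. Moreover, the triangle inequality in (6) gives

$$\tau^{1/2}\|\widehat\mu(\bar w)-\Pi\mu\|\le\mathcal D_n(\bar w)+\mathcal D_n(w^*)\le2\mathcal D_n(w^*).$$

Since $\omega^2/\tau\le C\tau\log^3\tau$, Markov's inequality and Lemma A.1 give both conclusions.

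**Proof of (A.8).** We begin with a small ball estimate of the kind studied by Rudelson and Vershynin (2015). Fix $B$ with $\mathrm{tr}(Q_B)>r$. Let $\gamma=1/(2\upsilon)$ and

$$h(t)=\min\{|t|,\max(2\gamma-|t|,0)\}.$$

Let $\phi_i$ be the characteristic function of $e_i$. For $|t|\le2\gamma$, we have $|\phi_i(t)|\le1-t^2/2+\upsilon|t|^3/6\le\exp(-t^2/4)$. Hence $|\phi_i(t)|\le\exp\{-h^2(t)/4\}$ for all $t$.

Take $\eta\sim N(0,\gamma^2Q)$ independent of $y$, and put $F=\{\sum_ih^2(\eta_i)\}^{1/2}$. Then

$$\mathbb E\exp(-\gamma^2|y|_B^2/2)=\mathbb E\exp(\sqrt{-1}\,\eta^{\mathrm T}y)\le\mathbb E\exp(-F^2/4).$$

Since $Q_{ii}\le1$, we have $\mathbb Eh^2(\eta_i)\ge\mathbb E[\eta_i^21\{|\eta_i|\le\gamma\}]\ge\gamma^2Q_{ii}/6$. Also, $F$ is a $\gamma$-Lipschitz function of a standard normal vector, so $\mathrm{var}(F)\le\gamma^2$. Thus $\mathbb EF\ge\gamma r^{1/2}/3$, and Gaussian concentration gives $\Pr(F\le\gamma r^{1/2}/6)\le\exp(-r/72)$. The last display is therefore at most $2\exp(-\gamma^2r/144)$. By Markov's inequality,

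$$\Pr(|y|_B\le r^{1/2}/12)\le2\exp(-\gamma^2r/288).\tag{A.11}$$

We now make the bound uniform. We may assume that $r<n$, since otherwise $\mathcal B$ contains every $P(u)$. With probability at least $1-1/n$, we have $\|e\|\le n$. On this event, $\|A_B\mu\|>2n$ implies $|y|_B>n>r^{1/2}$.

Among the matrices $B=P(u)\notin\mathcal B$ with $\|A_B\mu\|\le2n$, choose one from each cell of Lemma A.5 that contains any. For large $C_0$, (A.11) and a union bound show that, with probability at least $1-1/n$, all representatives $B'$ satisfy $|y|_{B'}>r^{1/2}/12$. If $B'$ represents $B$ and $\|e\|\le n$, then

$$\|(A_B-A_{B'})y\|\le(2n)^{1/2}n^{-3}+2^{1/2}n^{-1}\le1.$$

On both events, every $B=P(u)\notin\mathcal B$ therefore satisfies

$$\|By\|\ge|y|_B>r^{1/2}/12-1\ge r^{1/2}/20\ge\tau^{1/2}.\qquad\square$$

**Proof of (A.9).** Let $G$ be as in Lemma A.4 and independent of $e$. Conditionally on $G$, apply Lemma A.3 with $s=4r+3\ge M$ to the bilinear map

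$$(u,(t,x))\mapsto P(u)(tv+Gx),$$

padding $u$ with unused coordinates. Denote the resulting variables by $Z(e,G)$ and $\Lambda(e,G)$. Put $Z_v^2=\mathbb E_GZ^2(e,G)$, where $\mathbb E_G$ integrates over $G$ only. Then $\mathbb EZ_v^2\le C\omega$.

Fix $e$, and take any $B\in\mathcal B$, $t\in\mathbb R$, and $a\in\mathbb R^n$. These may depend on $e$. Put $z=B(tv+a)$. With $\zeta$ from Lemma A.4, the vector $z+\zeta=B(tv+Gx)$ is a value of the bilinear map. Hence

$$|e^{\mathrm T}z|=|\mathbb E_G\,e^{\mathrm T}(z+\zeta)|\le\mathbb E_G\{Z(e,G)\|z+\zeta\|\}\le Z_v(\|z\|^2+\|a\|^2)^{1/2}.$$

For $t=0$ and $a=\psi e$, (A.3) gives $z=Qe$, and the inequality reads $|e|_B^2\le Z_v|e|_B$. For $t=1$ and $a=-Qv$, we have $z=\psi v$, and it reads $|e^{\mathrm T}\psi v|\le Z_v|v|_B$. □

**Proof of (A.10).** We treat the off-diagonal and diagonal terms separately.

*Off-diagonal terms.* We use the standard decoupling argument (Vershynin, 2018, Sect. 6.1). Let $e'$ be an independent copy of $e$, and let $S$ be a uniformly random subset of $\{1,\dots,n\}$. Then

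$$\sum_{i\ne j}\psi_{ij}e_ie_j=4\,\mathbb E_S\sum_{i\in S,\,j\notin S}\psi_{ij}e_ie_j.$$

For fixed $S$, replacing $e_j$ by $e_j'$ leaves the joint law of the inner sums unchanged. Each new sum is the conditional expectation of $e^{\mathrm T}\psi e'$ given $(e_i)_{i\in S}$ and $(e_j')_{j\notin S}$. Jensen's inequality and (A.9), applied conditionally on $e'$, give

$$\mathbb E\sup_{B\in\mathcal B}\Big|\sum_{i\ne j}\psi_{ij}e_ie_j\Big|\le4\,\mathbb E\sup_{B\in\mathcal B}|e^{\mathrm T}\psi e'|\le4\,\mathbb E\Big\{Z_{e'}(e)\sup_{B\in\mathcal B}|e'|_B\Big\}\le C\omega.$$

*The largest diagonal terms.* Take $v=0$ in the proof of (A.9), and put $\bar\Lambda=\mathbb E_G\Lambda(e,G)$. Then $\mathbb E\bar\Lambda^{3/2}\le C$. Let $\alpha$ be the $q$th largest of the numbers $|\psi_{ii}|e_i^2$. We claim that

$$\alpha\le8\bar\Lambda(s+q)/q,\quad\text{for all }B\in\mathcal B\text{ and }q\le n.\tag{A.12}$$

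Fix $e$, $B$, and $q$, and suppose that $\alpha>0$. Let $S$ index the $q$ largest numbers. Let $\epsilon$ have independent random signs on $S$ and zeros elsewhere, independently of $G$. Apply Lemma A.4, given $\epsilon$, with $a=q^{-1/2}(I-Q)\epsilon$. It yields a value

$$z'=q^{-1/2}\psi\epsilon+\zeta$$

of the bilinear map. Since $\psi^2+(I-Q)^2\preceq I$, we have $\mathbb E_{\epsilon,G}\|z'\|^2\le1$.

Adding a symmetric variable to a fixed number leaves its absolute value at least as large with probability at least $1/2$. For $i\in S$, apply this first to the signs other than $\epsilon_i$, and then to $\zeta_i$. It follows that $|z_i'|\ge q^{-1/2}|\psi_{ii}|$ with probability at least $1/4$. The number $N$ of indices $i\in S$ with $|z_i'|e_i^2\ge q^{-1/2}\alpha$ thus has mean at least $q/4$.

On the other hand, the definition of $\Lambda$ gives $N^{3/2}q^{-1/2}\alpha\le\Lambda(e,G)(s+q)\|z'\|$. By Hölder's inequality,

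$$\frac q4\le\Big\{\frac{(s+q)q^{1/2}}\alpha\Big\}^{2/3}\mathbb E_{\epsilon,G}\big[\{\Lambda(e,G)\|z'\|\}^{2/3}\big]\le\Big\{\frac{\bar\Lambda(s+q)q^{1/2}}\alpha\Big\}^{2/3}.$$

This is (A.12).

*The diagonal sum.* Choose one element of $\mathcal B$ from each cell of Lemma A.5 that meets $\mathcal B$. There are at most $\exp(Cr)$ representatives. Replacing $B$ by its representative changes $\sum_i\psi_{ii}(e_i^2-1)$ by at most $n^{-3}\sum_i|e_i^2-1|$, whose mean is at most one.

For a representative, put $X_i=\psi_{ii}(e_i^2-1)$ and $X_i'=X_i1\{|X_i|\le1\}$. Then $\sum_i\mathbb EX_i^2\le\upsilon\,\mathrm{tr}(\psi^2)\le\upsilon r$. Each of $|\mathbb EX_i'|$ and $\Pr(|X_i|>1)$ is at most $\mathbb EX_i^2$. Using independence and $\exp(x)\le1+x+x^2$ for $|x|\le1$, we obtain

$$\mathbb E\exp\Big(\pm\sum_iX_i'\Big)\le\exp(2\upsilon r),\qquad\mathbb E\exp\big(\#\{i:|X_i|>1\}\big)\le\exp(2\upsilon r).$$

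Let $Y'$ be the maximum of $|\sum_iX_i'|$ and $\#\{i:|X_i|>1\}$ over all representatives. Then $\mathbb E\exp(Y')\le\exp(Cr)$. By (A.12), every representative satisfies

$$\Big|\sum_iX_i\Big|\le Y'+\sum_{1\le q\le Y'}\Big\{1+\frac{8\bar\Lambda(s+q)}q\Big\}\le C(1+\bar\Lambda)(s+Y')\log(s+Y').$$

Hölder's inequality with exponents $3/2$ and $3$ bounds the expectation of the right side by $Cr\log r\le C\omega$. Together with the off-diagonal bound, this proves (A.10) and completes the proof of Theorem 3. □
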